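# Controllability and Stabilizability of Signed Networks with Unknown Time-Varying Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a single state feedback can control a continuous-time linear network whose weights are unknown and vary arbitrarily in time. For matrices $[A,B]$ ranging over any given polytope, we show that the state can be steered to the origin in prescribed time if and only if the recursion $R_0=\{0\}$, $R_{k+1}=\bigcap_{[A,B]}(AR_k+\operatorname{im}B)$ reaches the whole space. Otherwise, no causal controller can beat a fixed exponential rate. For directed or undirected signed networks whose self-loops are all unspecified, strong structural controllability is thus equivalent to the existence of such a feedback under every bound on the weights. For arbitrary sign patterns with independently varying weights, we then give a necessary and sufficient combinatorial condition for stabilizability under every bound. A signing and coloring game decides both properties of a sign pattern in time $12^m\operatorname{poly}(n,m)$, for $n$ nodes and $m$ inputs. Both problems are coNP-complete when $m$ is unrestricted.

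## I. Introduction

The interaction graph of a network is usually better known than its weights. Strong structural controllability therefore asks whether all systems with a given graph are controllable [1]. For zero-nonzero patterns, zero forcing games answer this question [2]–[4].

Often one also knows whether each interaction is activating or inhibiting. Controllability of all systems with a given sign pattern was studied in [5]–[7]. Mousavi, Haeri, and Mesbahi [8] adapted the signed zero forcing game of Goldberg and Berman [9] to this problem. They obtained a sufficient condition for patterns that admit only real eigenvalues.

In these works, and in the time-varying theory of [10], the input is chosen after the weights are known. If the weights are uncertain, one needs the opposite order: a single control law must work for all of them. Signs then become essential, since no static feedback stabilizes $\dot x=bu$ for both $b=1$ and $b=-1$.

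The closest earlier result is due to Wei [11]. He characterized quadratic stabilizability by linear feedback, under arbitrarily large time-varying uncertainty, for single-input systems whose sign-invariant entries form one chain. A multi-input class with the least possible number of such entries was treated in [12]. Robust backstepping gives sufficient conditions for triangular systems [13]. For general families, stabilizability is characterized by the existence of a Lyapunov function [14]–[16]. This is not a finite test, and even stability under arbitrary switching has recently been shown to be undecidable [17].

This paper has three main contributions.

1. We give an exact Kalman-type test for steering an arbitrary polytope of systems to the origin by one feedback (Theorem 1). No triangular form or independence of entries is assumed, so symmetric, Laplacian, and partly known weights are covered. For signed networks, the test becomes a forcing condition (Theorem 2).
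2. We characterize the sign patterns that one feedback can stabilize under each bound on independently varying weights (Theorem 3). The graph, its self-loops, and the number of inputs are arbitrary.
3. We give a signing and coloring game that decides both sign conditions, in polynomial time for any fixed number of inputs (Theorem 4).

Our impossibility results hold against all causal controllers, including those that observe the current weights. Our feedbacks are nonlinear, and Example 3 shows that linear static feedback does not suffice.

Several tools are borrowed. Intersections over a family of systems appear in the robust controlled invariants of [18]. The proof of Theorem 1 uses the smoothing device of Coron and Praly [19]. Lemma 3 combines polyhedral Lyapunov functions [14] with Barabanov's extremal norms [20], which were used for adversarial switching in [15]. Balanced sign vectors come from qualitative matrix theory [21], and forts come from zero forcing [22].

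## II. Preliminaries

We write $|x|$ for the Euclidean norm, $e_j$ for a standard unit vector, and $I_n$ for the identity matrix. Signs are identified with $\pm1$.

Let $V=\{1,\dots,n\}$ be the set of *nodes* and $U=\{n+1,\dots,n+m\}$ the set of *inputs*. Both are called *vertices*. A *signed graph* $G$ is given by a pattern $P\in\{+,-,0,?\}^{n\times(n+m)}$. If $P_{ij}\ne0$, there is an edge from $j$ to $i$ with label $P_{ij}$, and $i$ is an *out-neighbor* of $j$. Self-loops are allowed.

A real matrix $M=[A,B]$ *has pattern* $P$ if $\operatorname{sign}M_{ij}=P_{ij}$ whenever $P_{ij}\ne{?}$. The graph is *strongly structurally controllable* if all such pairs $(A,B)$ are controllable. We denote by $G^?$ the graph obtained by setting $P_{ii}={?}$ for all $i\in V$.

For $K\ge1$, the polytope $\mathcal Q_K(G)$ consists of the matrices with pattern $P$ whose entries have modulus at most $K$, and at least $1/K$ where $P_{ij}\in\{+,-\}$. We call $G$ *undirected* if the first $n$ columns of $P$ form a symmetric pattern.

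The control nodes of [8] correspond to inputs with a single outgoing edge, labeled $+$. Fixing these edge weights at $1$ changes none of our results, because the obstructions below vanish at control nodes.

### A. Problem Formulation

Let $\mathcal M$ be a polytope of $n\times(n+m)$ matrices. A *schedule* is a measurable function $M(\cdot)=[A(\cdot),B(\cdot)]$ with values in $\mathcal M$. The dynamics are

$$\dot x=A(t)x+B(t)u=M(t)z,\qquad z=(x,u).$$

A feedback may depend on $\mathcal M$, but not on the schedule.

**Definition 1.** The polytope $\mathcal M$ is *robustly controllable* if, for every $T>0$, there is a feedback $u=\kappa(t,x)$ on $[0,T)$ under which $x(t)\to0$ and $u(t)\to0$ as $t\to T$, for all initial states and schedules. Here $\kappa$ is Lipschitz in $x$ and locally piecewise constant in $t$.

It is *robustly stabilizable* if there are a Lipschitz feedback $u=\kappa(x)$ and constants $c,\gamma>0$ such that $|x(t)|\le ce^{-\gamma t}|x(0)|$ for all initial states and schedules.

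More generally, a *causal controller* assigns a locally integrable input to each initial state and schedule. For every $T$, the input on $[0,T]$ may depend only on $x(0)$ and the schedule on $[0,T]$, up to null sets. The feedbacks above are special cases, with $u=0$ after time $T$ in the first one.

## III. Zero Forcing Games

In this section, we introduce one obstruction to controllability and one to stabilizability. We then describe a game that detects them.

### A. Signed Forts

A *sign vector* is an element of $\{+,-,0\}^V$. The *composition* $s\circ t$ equals $s$ on the support of $s$, and equals $t$ elsewhere.

We say that $s$ *pushes* a vertex $j$ in direction $\epsilon\in\{+,-\}$ if $j$ has an out-neighbor $i$ with $s_i\neq0$ and either $P_{ij}={?}$ or $P_{ij}s_i=\epsilon$. Let $\Pi_j(s)$ be the set of these directions. The vector $s$ is *balanced at* $j$ if $\Pi_j(s)$ is empty or equals $\{+,-\}$. We apply these terms to a real vector through its signs.

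**Lemma 1.**

(a) We have $\Pi_j(s\circ t)\supseteq\Pi_j(s)$. If $\Pi_j(s)=\emptyset$, then $\Pi_j(s\circ t)=\Pi_j(t)$. Hence, a composition of vectors balanced at $j$ is balanced at $j$.

(b) Let $M$ have pattern $P$. If $\epsilon\notin\Pi_j(w)$, then $\epsilon\,w^TMe_j\le0$, with equality only if $\Pi_j(w)=\emptyset$. In particular, $w^TMe_j=0$ implies that $w$ is balanced at $j$.

(c) Let $w\neq0$ be balanced at $j$, with $K^2\min_{w_i\ne0}|w_i|\ge\|w\|_1$. Then column $j$ of $M\in\mathcal Q_K(G)$ can be chosen so that $w^TMe_j=0$.

*Proof.* Parts (a) and (b) follow from the definitions. In (c), the possible values of $w^TMe_j$ form an interval, which is $\{0\}$ if $\Pi_j(w)=\emptyset$. Otherwise, for either $\epsilon$, give modulus $K$ to an entry whose term has sign $\epsilon$, and modulus $1/K$ to the other edges. This yields $\epsilon\,w^TMe_j\ge0$, so the interval contains zero. ∎

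**Definition 2.** A *signed fort* is a nonzero sign vector that is balanced at every vertex outside its support, including every input.

Signed forts do not depend on the self-loops.

### B. Persistent Families

A node of $F\subseteq V$ is *idle in* $F$ if it has no out-neighbor in $F$.

**Definition 3.** Let $\mathcal S$ be a nonempty family of signed forts with a common support $F$. A *witness* for $(v,\epsilon)$ is a member $s$ with $\epsilon\in\Pi_v(s)$, which must also satisfy $s_v=\epsilon$ if any member does.

The family is *sustained* if $(v,+)$ and $(v,-)$ have witnesses for every $v\in F$ that is not idle in $F$. It is *persistent* if, in addition, its members all have the same sign at each idle node.

Different nodes may use different witnesses. This reflects the freedom to switch the weights over time.

**Example 1.** Let
$$P=\begin{bmatrix}0&a&+\\ b&0&+\end{bmatrix},\qquad a,b\in\{+,-\}.$$
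The signed forts are $s=(+,-)$ and $-s$, with $\Pi_1(s)=\{-b\}$ and $\Pi_2(s)=\{a\}$. Neither fort alone is sustained. The family $\{s,-s\}$ is persistent exactly when $a=b=-$.

### C. The Signing and Coloring Game

Let $W$ be the set of white nodes. All other vertices are black, and initially $W=V$. A black vertex is *active* if it has a white out-neighbor.

A sign vector is *admissible* if its support lies in $W$ and it is balanced at every black vertex. Admissible vectors are closed under negation and composition. Let $\mathcal T(W)$ be the set of those with support exactly $W$.

**Coloring rule.** Let $v\in W$. Suppose that every admissible $s$ with $s_v=+$ has $\Pi_v(s)=\{-\}$. Then replace $W$ by the union of the supports of the admissible vectors that vanish at $v$.

This includes the classical rule, for which the hypothesis holds vacuously.

When the coloring rule applies nowhere, let $I$ be the set of nodes idle in $W$. For a nonzero $\xi\in\{+,-,0\}^I$, the *trial* $\xi$ is played on a copy of the current position.

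1. Blacken the nodes $v\in I$ with $\xi_v=0$, and apply the coloring rule as long as possible. Call the resulting white set $W_\xi$. The trial fails if it does not contain the support of $\xi$.
2. Mark each $v$ in the support of $\xi$ with $\xi_v$. Let $\mathcal S$ always denote the members of $\mathcal T(W_\xi)$ that agree with the current marks. While there are an unmarked $v\in W_\xi$, not idle in $W_\xi$, and a sign $\epsilon$ such that no $s\in\mathcal S$ has $s_v=\epsilon\in\Pi_v(s)$, mark $v$ with $-\epsilon$.
3. The trial succeeds if $\mathcal S\neq\emptyset$ and every marked node that is not idle in $W_\xi$ is pushed in each direction by some member of $\mathcal S$.

**Signing rule.** When the coloring rule applies nowhere, blacken each $v\in I$ such that $\xi_v=0$ in every successful trial.

The game ends when neither rule changes $W$. In Example 1 with $a=+$, the coloring rule applies at node 2 and blackens both nodes.

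**Example 2.** Take four nodes, one input 5, and the positive edges $5\to1$, $5\to4$, $4\to3$, $3\to2$, $2\to3$, and $2\to1$. The coloring rule does not apply, and node 1 is idle. The trial $\xi_1=+$ marks node 4 with $-$ and succeeds. The four vectors $(+,\pm,\pm,-)$ form a persistent family.

Nevertheless, this graph is strongly structurally controllable. Suppose $w^TA=\lambda w^T$ and $w^TB=0$. If $\lambda\ne0$, then $w_1,w_4,w_3,w_2$ vanish in turn. If $\lambda=0$, then $w_3,w_2,w_1,w_4$ vanish in turn.

## IV. Robust Controllability and Stabilizability

All our impossibility results use the following switching strategy.

**Lemma 2.** Let $\Omega$ be a nonempty finite set of nonzero vectors, and let $\gamma\ge0$. Suppose each $w\in\Omega$ has a matrix $[A_w,B_w]\in\mathcal M$ such that $w^TB_w=0$ and
$$\ell_w(x):=w^T(A_w+\gamma I_n)x\ge0$$
whenever $w$ attains $\Psi(x):=\max_{w'\in\Omega}w'^Tx$. Then there are $x(0)$ and $c>0$ such that, against every causal controller, some piecewise constant schedule gives $|x(t)|\ge ce^{-\gamma t}$ for all $t\geq0$.

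*Proof.* Choose $x(0)$ with $\Psi(x(0))=2$. Put $y=e^{\gamma t}x$ and $t_0=0$. At time $t_k$, choose $w_k$ attaining $\Psi(y(t_k))$. Use its matrix until the first time $t_{k+1}$ at which $\ell_{w_k}(y(t))=-e^{-t}$, or forever if there is no such time. By causality, later choices do not change the trajectory already constructed.

Suppose that $t_k\to T<\infty$. Extend the schedule beyond $T$ by a constant. The resulting trajectory is continuous at $T$. However, $\ell_{w_k}(y(t_k)-y(t_{k+1}))\ge e^{-T}$ for all $k$, which is impossible since $\Omega$ is finite.

On $[t_k,t_{k+1}]$ we have $\frac{d}{dt}w_k^Ty=\ell_{w_k}(y)\ge-e^{-t}$. Hence $\Psi(y(t))\ge\Psi(y(t_k))-\int_{t_k}^te^{-\tau}d\tau$ there. Summing gives $\Psi(y(t))\ge1$ for all $t$. ∎

### A. Controllability

Define
$$R_0=\{0\},\qquad R_{k+1}=\bigcap_{[A,B]\in\mathcal M}\bigl(AR_k+\operatorname{im}B\bigr).\tag{1}$$
The intersection runs over the whole polytope, not just its vertices. By induction these subspaces increase, so $R_{n+1}=R_n$. For a single system, $R_n$ is the usual controllable subspace.

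The next theorem is our first main result.

**Theorem 1.** A polytope $\mathcal M$ is robustly controllable if and only if $R_n=\mathbb R^n$. More precisely:

1. If $R_n=\mathbb R^n$, there are $q,\gamma_1\geq1$ such that, for every $\gamma\ge\gamma_1$, some Lipschitz feedback $\kappa_\gamma$ satisfies
$$|\kappa_\gamma(x)|\le\gamma^q|x|,\qquad |x(t)|\le\gamma^qe^{-\gamma t}|x(0)|\tag{2}$$
for all initial states and schedules.
2. If $R_n\ne\mathbb R^n$, there are $x(0)$, $c>0$, and $\gamma_0\ge0$ such that, against every causal controller, some piecewise constant schedule gives $|x(t)|\ge ce^{-\gamma_0t}$ for all $t$.

*Proof.* We begin with part 2. Since $R_{n+1}=R_n$, the space $R_n^\perp$ is the sum of the spaces $(AR_n+\operatorname{im}B)^\perp$. It therefore has a basis $w_1,\dots,w_d$, with matrices $[A_i,B_i]\in\mathcal M$, such that
$$w_i^TB_i=0,\qquad A_i^Tw_i=\sum_{j=1}^d h_{ij}w_j.\tag{3}$$
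Lemma 2 applies with $\Omega=\{\pm w_1,\dots,\pm w_d\}$ and $\gamma_0=\max_i\sum_j|h_{ij}|$.

For part 1, let $r\le n$ be the least index with $R_r=\mathbb R^n$. Put $L_k=R_k^\perp$ and $p=n+1$, and fix $\gamma>0$. For $k=r,\dots,0$, we construct a positive definite function $\Phi_k$ on $L_k$. It is of class $C^{k+2}$, is positively homogeneous of degree $2p$, and has the following property: for each nonzero $y\in L_k$, there is $(\rho,u)\in R_k\times\mathbb R^m$ such that
$$\nabla\Phi_k(y)^T\bigl(A(y+\rho)+Bu\bigr)+2p\gamma\,\Phi_k(y)<0\quad\text{for all }[A,B]\in\mathcal M.\tag{4}$$
Here the gradient is regarded as an element of $L_k$. We start with $\Phi_r=0$ on $L_r=\{0\}$.

*Selecting a solution of (4).* Suppose $\Phi_k$ is given. For the $i$th vertex of $\mathcal M$, let $g_i(y,\zeta)$ be minus the left side of (4), where $\zeta=(\rho,u)$. This function is affine in $\zeta$. For $y\neq0$, minimize
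$$|\zeta|^2+|y|^{2p+2}\sum_i\frac1{g_i(y,\zeta)}$$
over the nonempty open convex set on which all $g_i$ are positive.

The objective has a positive definite Hessian in $\zeta$. It tends to infinity at the boundary and as $|\zeta|\to\infty$. Thus it has a unique minimizer $\zeta_k(y)=(\rho_k(y),u_k(y))$. By the implicit function theorem, $\zeta_k$ is $C^{k+1}$ away from zero. The objective is positively homogeneous of degree two in $(y,\zeta)$, so $\zeta_k$ is positively homogeneous of degree one. Set $\zeta_k(0)=0$.

*Passing from $k$ to $k-1$.* Let $E=R_k\cap L_{k-1}$, so that $R_k=E\oplus R_{k-1}$ and $L_{k-1}=L_k\oplus E$. Split $\rho_k=\alpha+\beta$ with values in $E$ and $R_{k-1}$, respectively. For $y\in L_k$ and $e\in E$, define
$$\Phi_{k-1}(y+e)=\Phi_k(y)+\Delta(y,e),$$
$$\Delta(y,e)=|e|^{2p}-2p\,|\alpha(y)|^{2p-2}\alpha(y)^Te+(2p-1)|\alpha(y)|^{2p}.$$
The functions $|\alpha|^{2p-2}\alpha$ and $|\alpha|^{2p}$ are $C^{k+1}$ away from zero and positively homogeneous of degree greater than $k+1$. They are therefore $C^{k+1}$ everywhere, and so is $\Phi_{k-1}$.

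Since $e\mapsto|e|^{2p}$ is strictly convex, $\Delta\ge0$. Moreover, each of the conditions $\Delta=0$ and $\nabla_e\Delta=0$ is equivalent to $e=\alpha(y)$. In particular, $\Phi_{k-1}$ is positive definite. We verify (4) at $y+e\ne0$.

- If $e=\alpha(y)$, then $y\neq0$. Both $\Delta$ and its full gradient vanish, because $\Delta$ attains its minimum. The choice $(\beta(y),u_k(y))$ reduces (4) at level $k-1$ to (4) at level $k$.
- If $e\ne\alpha(y)$, then $w=\nabla\Phi_{k-1}(y+e)$ is not orthogonal to $R_k$. By (1), it is not orthogonal to $AR_{k-1}+\operatorname{im}B$ for any $[A,B]\in\mathcal M$. The functionals $(\rho,u)\mapsto w^T(A\rho+Bu)$ on $R_{k-1}\times\mathbb R^m$ thus form a compact convex set that omits zero. By separation, all of them are at most $-1$ at some point. A large multiple of that point satisfies (4).

*Obtaining (2).* Set $\kappa_\gamma=u_0$. It is positively homogeneous of degree one and $C^1$ away from zero, hence Lipschitz. By (4), $\frac d{dt}\Phi_0\le-2p\gamma\Phi_0$ under every schedule. Consequently,
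$$|x(t)|\le c(\gamma)e^{-\gamma t}|x(0)|,\qquad c(\gamma)^{2p}=\frac{\max_{|x|=1}\Phi_0(x)}{\min_{|x|=1}\Phi_0(x)}.$$

By the Tarski–Seidenberg theorem, each function constructed above is semialgebraic jointly in $\gamma$ and its argument. Hence $c(\gamma)$ and $\max_{|x|=1}|\kappa_\gamma(x)|$ are semialgebraic functions of $\gamma$. A real-valued semialgebraic function on a half-line is eventually bounded by a power of its argument [23, Ch. 2]. This proves (2).

*Reaching the origin.* Divide $[0,T)$ into consecutive intervals of lengths $T/2^i$, $i\ge1$. On the $i$th interval, use the feedback with rate $4^i\gamma_1$. By (2), the state and the input on interval $i+1$ are bounded by $\exp\bigl(O(i^2)-2^i\gamma_1T\bigr)|x(0)|$. This tends to zero. ∎

The condition $R_n=\mathbb R^n$ is a first-order statement over the reals. It is therefore decidable for polytopes with rational vertices. With one input, it says that the triangular form used in backstepping is necessary.

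**Corollary 1.** For $m=1$, a polytope is robustly controllable if and only if all its pairs $(A,B)$ are controllable and share the subspaces $\operatorname{span}(B,\dots,A^{k-1}B)$, $1\le k\le n$.

*Proof.* We have $\dim(AR_k+\operatorname{im}B)\le\dim R_k+1$. Thus $R_n=\mathbb R^n$ forces $\dim R_k=k$ and $R_{k+1}=AR_k+\operatorname{im}B$ for every pair and every $k<n$. The converse follows from (1) by induction. ∎

We now return to signed networks.

**Theorem 2.** For a signed graph $G$ and any $K\ge\sqrt{2n}$, the following are equivalent:

(a) $G$ has no signed fort;

(b) $\mathcal Q_K(G)$ is robustly controllable;

(c) $G^?$ is strongly structurally controllable.

If $G$ is undirected, the equivalence also holds with $A$ restricted to be symmetric in (b) and (c).

*Proof.* If (b) fails, take the vectors in (3), and let $F$ be the union of their supports. By Lemma 1(b), each is balanced at all vertices outside $F$. The composition of their sign vectors is a signed fort.

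If (c) fails, the Popov–Belevitch–Hautus test gives a complex left eigenvector $w$ with $w^TB=0$. Its real and imaginary parts are balanced outside the support of $w$. Composing their sign vectors gives a signed fort.

Conversely, let $s$ be a signed fort with support $F$, and put $R=\operatorname{span}\{e_j:j\in V\setminus F\}$. Consider the vectors $w$ with sign vector $s$ whose nonzero entries have modulus in $[1,2]$. They span $R^\perp$. By Lemma 1(c), each is orthogonal to $AR+\operatorname{im}B$ for some $[A,B]\in\mathcal Q_K(G)$. Thus $\bigcap(AR+\operatorname{im}B)\subseteq R$. Induction gives $R_n\subseteq R$, so (b) fails.

For one such $w$ and its matrix, change the diagonal entries indexed by $F$ to obtain $w^TA=0$. This shows that (c) fails.

The only off-diagonal entries prescribed here are the $M_{ij}$ with $i\in F$ and $j\notin F$. Hence $A$ can be chosen symmetric when $G$ is undirected. ∎

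Nonlinear feedback is known to outperform linear feedback for some uncertain systems [24]. The same occurs for sign patterns.

**Example 3.** Let $A=0$, and let the pattern of $B$ have the four columns $(+,\pm,\pm)^T$. Every nonzero sign vector agrees on its support with a column or its negative. There is thus no signed fort.

However, for large $K$ no feedback $u=Cx$ stabilizes even all constant weights. We may assume that $C$ has rank three. Let $X$ index three rows of $C$ maximizing $|\det C_X|$. The six determinant terms of a $3\times3$ matrix without zeros have a negative product, so the pattern of $B_X$ allows determinants of both signs. For each possible $X$, fix two such matrices. Give the remaining column entries of modulus $1/K$. By the Cauchy–Binet formula,
$$\det(BC)=\det C_X\,\bigl(\det B_X+O(1/K)\bigr),$$
uniformly in $C$. For large $K$ this takes both signs, so $BC$ is singular for some allowed $B$.

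### B. Stabilizability

A signed fort limits the decay rate but need not prevent stabilization. To find the exact obstruction, define
$$H(w,z)=\max_{M\in\mathcal M}w^TMz.$$
This function is continuous, and it is convex and positively homogeneous in each argument.

A *barrier* is a nonempty compact convex set $S\subset\mathbb R^n$, different from $\{0\}$, with the following property. For every $z=(x,u)$, some maximizer $w$ of $w^Tx$ over $S$ has $H(w,z)\ge0$. By convexity of $H(\cdot,z)$, this maximizer can be taken to be an extreme point of $S$.

**Lemma 3.** Every polytope $\mathcal M$ either is robustly stabilizable by a continuous piecewise linear feedback, or has a barrier with $S=-S$.

*Proof.* Let $\|\cdot\|$ be the maximum norm. For $h>0$, set $N_0=0$ and
$$N_{k+1}(x)=\|x\|+\min_u\max_{M\in\mathcal M}N_k(x+hMz).$$
The maximum can be taken over the vertices of $\mathcal M$. By induction, the $N_k$ with $k\geq1$ form an increasing sequence of polyhedral norms, and the minimum is attained. Put $c_k=\max_{\|x\|=1}N_k(x)$.

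*Case 1: for some $h$, the $c_k$ are bounded by a constant $c$.* The norms then converge uniformly on the unit sphere. Choose $k\geq1$ with $N_{k+1}\le N_k+\|\cdot\|/2$, and put $N=N_k$ and $\theta=1-1/(2c)$. For every $x$ there is $u$ with
$$N(x+hMz)\le\theta N(x)\quad\text{for all }M\in\mathcal M.\tag{5}$$

Triangulate the boundary of the unit ball of $N$, with each simplex inside a facet. Choose such an input at each vertex, and extend linearly to the cone over each simplex. This defines a continuous piecewise linear feedback. Since $N$ is linear on each cone, the feedback satisfies (5) everywhere.

By convexity, $N(x+\tau\dot x)\le(1-(1-\theta)\tau/h)N(x)$ for $0<\tau\le h$. Thus $N$ decays at rate $(1-\theta)/h$ under every schedule.

*Case 2: $c_k\to\infty$ for every $h$.* The function $N^h=\limsup_kN_k/c_k$ is a seminorm. Its maximum on the unit sphere is 1, since the functions $N_k/c_k$ are 1-Lipschitz and their maximizers have a limit point. Divide the recursion by $c_{k+1}\ge c_k$ and take upper limits. This gives
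$$N^h(x)\le\max_MN^h(x+hMz)\quad\text{for all }z.\tag{6}$$
Along some sequence $h\to0$, the $N^h$ converge locally uniformly to a nonzero seminorm $N$. Let $S=\{w:w^Tx\le N(x)\text{ for all }x\}$. This compact convex set has support function $N$, and $S=-S\neq\{0\}$.

Fix $z$. Let $M_h$ attain the maximum in (6), and let $w_h$ be a subgradient of $N^h$ at $x+hM_hz$. Then $\|w_h\|_1\le1$ and
$$h\,w_h^TM_hz=N^h(x+hM_hz)-w_h^Tx\ge N^h(x)-N^h(x)=0.$$
Any limit point $w$ of the $w_h$ lies in $S$ and satisfies $w^Tx=N(x)$ and $H(w,z)\ge0$. ∎

The next theorem is our second main result.

**Theorem 3.** Let $G$ be any signed graph.

1. If $G$ has no persistent family, then $\mathcal Q_K(G)$ is robustly stabilizable for every $K\ge1$, by a continuous piecewise linear feedback.
2. If $G$ has a persistent family and $K\ge5n^{3/2}$, there is an initial state from which, against every causal controller, some piecewise constant schedule in $\mathcal Q_K(G)$ keeps the state bounded away from zero.

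*Proof of part 1.* By Lemma 3, it suffices to produce a persistent family whenever a symmetric barrier exists. We first establish three properties of an arbitrary barrier $S$.

*(i) If $j$ is an input, or a node whose coordinate is constant on $S$, then every extreme point of $S$ is balanced at $j$.*

Suppose $w$ is the unique maximizer of $w^Tx$ over $S$. Adding $\tau e_j$ to $z=(x,0)$ does not change the maximizer, so $H(w,z+\tau e_j)\ge0$ for all real $\tau$. Letting $\tau\to\pm\infty$ gives $H(w,\pm e_j)\ge0$. By Straszewicz's theorem, every extreme point is a limit of such exposed points [25, Thm. 18.6]. The inequalities therefore hold at all extreme points, and Lemma 1(b) gives balance.

*(ii) If no extreme point pushes the node $v$ in direction $\epsilon$, then the face $S'$ of $S$ maximizing $\epsilon w_v$ is a barrier or equals $\{0\}$.*

Fix $z=(x,u)$. For $\tau>0$, choose an extreme point $w^\tau$ maximizing $\epsilon w_v+\tau w^Tx$ such that $H(w^\tau,\epsilon e_v+\tau z)\geq0$. By Lemma 1(b),
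$$0\le H(w^\tau,\epsilon e_v)+\tau H(w^\tau,z)\le\tau H(w^\tau,z).$$
Also, $(w^\tau)^Tx\ge w'^Tx$ for every $w'\in S'$. A limit point as $\tau\to0$ therefore lies in $S'$, maximizes $w^Tx$ there, and has $H(w,z)\ge0$.

For the third property, let $F$ be the union of the supports of the points of $S$. Let $\mathcal S$ consist of those finite compositions of sign vectors of extreme points that have support $F$. Any composition of such sign vectors can be prolonged to a member of $\mathcal S$. By (i) and Lemma 1(a), all members are signed forts.

*(iii) If an extreme point $w'$ pushes $v\in F$ in direction $\epsilon$, then $(v,\epsilon)$ has a witness in $\mathcal S$.*

Take an extreme point $w$ that maximizes $\epsilon w_v$ and has $H(w,\epsilon e_v)\ge0$. By Lemma 1(b), either $\epsilon\in\Pi_v(w)$ or $\Pi_v(w)=\emptyset$. Hence a member $s$ prolonging $\operatorname{sign}w\circ\operatorname{sign}w'$ pushes $v$ in direction $\epsilon$. If any member has sign $\epsilon$ at $v$, then $\epsilon w_v>0$ by maximality, so $s_v=\epsilon$.

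Now suppose that some barrier omits the origin, and choose such an $S$ of least dimension. Let $v\in F$ and $\epsilon$ be as in (ii). A proper face has smaller dimension, so $S'=S$ and $w_v$ is constant on $S$. By (i), no extreme point then pushes $v$ in either direction, so $v$ is idle in $F$. Consequently, (iii) supplies witnesses at all nodes that are not idle. At idle nodes, the same argument shows that $w_v$ is constant. Thus $\mathcal S$ is persistent.

Otherwise, every barrier contains the origin. Take one with $S=-S$. If $v\in F$ were idle, (ii) would give a barrier on which $w_v>0$. Hence each $v\in F$ has an out-neighbor in $F$, and some extreme point pushes $v$. Its negative pushes $v$ in the opposite direction. By (iii), $\mathcal S$ is persistent.

*Proof of part 2.* Let $\mathcal S$ be persistent with support $F$. Let $D\subseteq F$ be the set of nodes that are not idle, and let $F_0\subseteq F$ be the set of nodes at which all members agree. Then $F\setminus F_0\subseteq D$. Define $b\in\mathbb R^n$ to be twice the common sign on $F_0$, and zero elsewhere.

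If $D=\emptyset$, then $b$ is balanced everywhere. Lemma 1(c) gives $M$ with $b^TM=0$, and Lemma 2 applies with $\Omega=\{b\}$ and $\gamma=0$.

Otherwise, put $\eta=1/(4n)$. For each $v\in D$ and each sign $\epsilon$, choose a witness $s$ for $(v,\epsilon)$ and set
$$w^{v,\epsilon}=b+\epsilon e_v+\eta\sum_{i\in F\setminus F_0}s_ie_i.$$
This vector has sign vector $s$, and its nonzero entries have modulus in $[\eta,3]$. Let $\Omega$ be the set of these vectors.

Choose a matrix $M$ for $w=w^{v,\epsilon}$ as follows. For each vertex $j\notin F$, arrange $w^TMe_j=0$ by Lemma 1(c), which applies since $K^2\eta\ge3n$. In column $v$, choose one entry of modulus $K$ with $\epsilon M_{iv}w_i>0$. Give modulus $1/K$ to all other edges leaving $F$. Then $w^TB=0$, and $w^TA$ is supported on $D$.

For $x\in\mathbb R^n$, put $\mu=\max_{v\in D}|x_v|$. Each $(w^{v,\epsilon})^Tx$ is within $\mu/4$ of $b^Tx+\epsilon x_v$. If $w=w^{v,\epsilon}$ is a maximizer over $\Omega$, it follows that $\epsilon x_v\ge\mu/2$. Therefore,
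$$w^TAx\ge\frac{K\eta\mu}{2}-\frac{3n^2\mu}{K}=\Bigl(\frac K{8n}-\frac{3n^2}K\Bigr)\mu\ge0.$$
Lemma 2 with $\gamma=0$ completes the proof. ∎

Thus, stabilizability at the single bound $K=5n^{3/2}$ implies stabilizability at every bound. For large $K$, the network of Example 1 is never robustly controllable, but it is robustly stabilizable unless $a=b=-$. The network of Example 2 is controllable for all constant weights, yet for large $K$ no causal controller stabilizes all its schedules.

**Example 4.** Consider the chain patterns of [11]: $m=1$, $P_{i,i+1}\in\{+,-\}$ for $1\le i\le n$, and all other entries are $0$ or $?$. Starting from $V$, shrink the white interval $W=\{k,\dots,l\}$ by two moves.

- Blacken $l$ if it is the only white out-neighbor of $l+1$.
- Blacken $k$ if it is idle in $W$ and is the only white out-neighbor of $k+1$.

Neither move removes a node from the support of a persistent family. Otherwise, the black vertex $l+1$ would be unbalanced, or all members would push $k+1$ in the same single direction. Also, $l+1$ is always the only active vertex.

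If the process stops at $W\ne\emptyset$, then $l+1$ has an edge labeled $?$ into $W$. Every sign vector with support $W$ is therefore a signed fort. If $k$ is not idle, these vectors form a persistent family. If $k$ is idle, then $k+1$ has an edge labeled $?$ into $W$, and the vectors with $s_k=+$ form one.

Hence these patterns are stabilizable under every bound exactly when the two moves exhaust $V$. The moves correspond to Wei's down and up augmentations. Theorem 3 shows that general causal controllers do not enlarge this class.

### C. Correctness and Cost of the Game

**Lemma 4.** If $\mathcal S$ and $\mathcal S'$ are sustained, then so is $\mathcal S\circ\mathcal S'=\{s\circ t:s\in\mathcal S,\ t\in\mathcal S'\}$.

*Proof.* Let the supports be $F$ and $F'$. The compositions are signed forts by Lemma 1(a). Fix a sign $\epsilon$ and a node $v\in F\cup F'$ that is not idle in this set.

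Suppose $v$ has an out-neighbor in $F$. If $v\in F$, compose a witness in $\mathcal S$ with any $t$. If $v\notin F$, every $s$ pushes $v$ both ways. Then so does every composition, and a witness exists.

Otherwise, $\Pi_v(s\circ t)=\Pi_v(t)\ne\emptyset$. If $v\notin F'$, every composition again pushes $v$ both ways. If $v\in F'$, take a witness $t\in\mathcal S'$, and take $s$ with $s_v=\epsilon$ if there is one. Then $s\circ t$ is a witness. ∎

**Lemma 5.** Suppose the coloring rule at $v$ replaces $W$ by $W'$. Then:

(a) every sustained family supported in $W$ is supported in $W'$;

(b) the number of active vertices does not increase.

Moreover, if $W\neq\emptyset$ and the rule applies nowhere, then $\mathcal T(W)$ is sustained.

*Proof.* (a) The members of the family are admissible. If $v$ is in their support, some member has $s_v=\epsilon$ and either $\epsilon\in\Pi_v(s)$ or $\Pi_v(s)=\emptyset$. Then $\epsilon s$ violates the hypothesis of the rule. So all members vanish at $v$.

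(b) Let $X=W\setminus W'$. Let $Y$ be the set of previously active vertices with no out-neighbor in $W'$. These vertices become inactive, and only nodes of $X$ can become active. By composition, there is an admissible $s^*$ with support $W'$.

Fix $M$ with pattern $P$. Let $E$ be the space of vectors $w$ supported in $X$ with $w^TMe_j=0$ for all $j\in Y$. Then $\dim E\ge|X|-|Y|$. For $w\in E$, Lemma 1 shows that $s^*\circ\operatorname{sign}w$ is admissible for $W$. By the definition of $W'$, a nonzero $w\in E$ must have $w_v\ne0$. Hence $\dim E\le1$.

If $E=\{0\}$, then $|X|\le|Y|$ and we are done. Otherwise $|X|\le|Y|+1$, and the admissible vectors $s^*\circ(\pm\operatorname{sign}w)$ take both signs at $v$. If $s^*$ pushed $v$, one of these vectors or its negative would violate the hypothesis of the rule. Thus $v$ has no out-neighbor in $W'$ and does not become active. This proves (b).

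Finally, suppose the rule applies nowhere. Each $v\in W$ then has an admissible $s^v$ with $s^v_v=+$ and $\Pi_v(s^v)\ne\{-\}$. Their composition $t$ has support $W$. If $v$ is not idle, one of $s^v\circ(\pm t)$ is a witness for $(v,+)$. Its negative is a witness for $(v,-)$. ∎

**Lemma 6.** The trial $\xi$ succeeds if and only if there is a sustained family supported in $W$ whose members all equal $\xi$ on $I$.

*Proof.* If the trial succeeds, its final family $\mathcal S$ has these properties.

Conversely, let $\mathcal R$ be such a family. By Lemma 5, it is supported in $W_\xi$, so step 1 does not fail. By Lemmas 4 and 5, $\mathcal R'=\mathcal R\circ\mathcal T(W_\xi)$ is sustained. It has support $W_\xi$ and agrees with the initial marks.

The inclusion $\mathcal R'\subseteq\mathcal S$ is preserved during step 2. Indeed, when $v$ is marked $-\epsilon$, no member of $\mathcal R'$ can have sign $\epsilon$ at $v$, since a witness would then prevent this marking. The witnesses in $\mathcal R'$ also ensure success in step 3. ∎

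**Theorem 4.** The game blackens all nodes of $G$ if and only if $G$ has no persistent family. Played on $G^?$, it blackens all nodes if and only if $G$ has no signed fort.

Consequently, robust stabilizability of $\mathcal Q_K(G)$ for all $K$, and robust controllability for all $K$, can each be decided in time $12^m\operatorname{poly}(n,m)$. Both problems are coNP-complete when $m$ is part of the input.

*Proof.* Consider a persistent family supported in $W$. The coloring rule preserves its support by Lemma 5. Its members have a common restriction $\xi$ to $I$. If $\xi\neq0$, that trial succeeds by Lemma 6. The signing rule therefore preserves the support as well.

Conversely, suppose the game ends with $W\ne\emptyset$. Every node of $I$ is nonzero in some successful trial. Compose the families of the successful trials, followed by $\mathcal T(W)$. The result is sustained, has support $W$, and is constant on $I$. It is thus persistent.

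In $G^?$, each signed fort forms a persistent family by itself. This proves the second assertion.

For the running time, note that at most $m$ vertices are ever active, including during trials. This holds initially. It is preserved by Lemma 5(b) and by blackening idle nodes.

If $|I|>m$, the rows of $M$ indexed by $W$ have at most $|W|-|I|+m<|W|$ nonzero columns. Some nonzero $w$ then satisfies $w^TM=0$. The family $\{\operatorname{sign}w\}$ is persistent, so we may stop. Otherwise, each of the at most $n$ applications of the signing rule needs at most $3^m$ trials.

Each trial and each coloring step requires polynomially many queries of one kind. A query asks for a sign vector with entries in prescribed sets, balanced at the active vertices, and with a prescribed $\Pi_v(s)$. To answer it, assign the entries in order and record the pushes received so far by $v$ and the active vertices. This dynamic program has at most $4^{m+1}$ states, which gives the stated bound.

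If a persistent family exists, its witnesses (or one member, if none are required) form one with at most $2n$ members. A signed fort is also a short certificate. Hence both problems are in coNP.

For hardness, take $A=0$ and let $B$ have a pattern with entries in $\{+,-,0\}$. Both conditions then say that no nonzero sign vector is balanced at all inputs. By Lemma 1, this means that every matrix with that pattern has independent rows. Deciding this property is coNP-complete [21]. ∎

## V. Conclusion

We have shown that one state feedback can steer every schedule of a polytope to the origin exactly when Kalman's recursion, with an intersection at each step, reaches the whole space. For signed networks with unspecified self-loops, strong structural controllability therefore guarantees control without knowledge of the weights beyond their signs and bounds. For general sign patterns, persistent families are the exact obstruction to stabilization under all bounds, and a signing and coloring game detects them.

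Our feedbacks use the full state, and the running time in Theorem 4 concerns the decision problem rather than their synthesis. The necessity part of Theorem 3 uses independently varying entries. An exact stabilizability criterion for symmetric weights is left open, as is output feedback.

## References

[1] H. Mayeda and T. Yamada, "Strong structural controllability," *SIAM J. Control Optim.*, vol. 17, 1979.

[2] N. Monshizadeh, S. Zhang, and M. K. Camlibel, "Zero forcing sets and controllability of dynamical systems defined on graphs," *IEEE Trans. Automat. Contr.*, vol. 59, 2014.

[3] M. Trefois and J.-C. Delvenne, "Zero forcing number, constrained matchings and strong structural controllability," *Linear Algebra Appl.*, vol. 484, 2015.

[4] J. Jia, H. J. van Waarde, H. L. Trentelman, and M. K. Camlibel, "A unifying framework for strong structural controllability," arXiv:1903.03353.

[5] C. R. Johnson, V. Mehrmann, and D. D. Olesky, "Sign controllability of a nonnegative matrix and a positive vector," *SIAM J. Matrix Anal. Appl.*, vol. 14, 1993.

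[6] M. J. Tsatsomeros, "Sign controllability: Sign patterns that require complete controllability," *SIAM J. Matrix Anal. Appl.*, vol. 19, 1998.

[7] C. Hartung, G. Reissig, and F. Svaricek, "Characterization of sign controllability for linear systems with real eigenvalues," *Australian Control Conf.*, 2013.

[8] S. S. Mousavi, M. Haeri, and M. Mesbahi, "Strong structural controllability of signed networks," arXiv:1908.05732.

[9] F. Goldberg and A. Berman, "Zero forcing for sign patterns," *Linear Algebra Appl.*, vol. 447, 2014.

[10] G. Reissig, C. Hartung, and F. Svaricek, "Strong structural controllability and observability of linear time-varying systems," *IEEE Trans. Automat. Contr.*, vol. 59, 2014.

[11] K. Wei, "Quadratic stabilizability of linear systems with structural independent time-varying uncertainties," *IEEE Trans. Automat. Contr.*, vol. 35, 1990.

[12] S. Hu, Q. Dai, Y. Jing, and S. Zhang, "Quadratic stabilizability of multi-input linear systems with structural independent time-varying uncertainties," *IEEE Trans. Automat. Contr.*, vol. 42, 1997.

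[13] R. A. Freeman and P. V. Kokotović, *Robust Nonlinear Control Design*. Birkhäuser, 1996.

[14] F. Blanchini, "Nonquadratic Lyapunov functions for robust control," *Automatica*, vol. 31, 1995.

[15] J. Hu, J. Shen, and D. Lee, "Resilient stabilization of switched linear control systems against adversarial switching," *IEEE Trans. Automat. Contr.*, vol. 62, 2017.

[16] T. Alves Lima, M. Della Rossa, and A. Girard, "Feedback stabilization of switched systems: Memory is not needed," arXiv:2605.19709.

[17] "Uniform stability of continuous-time switched linear systems is undecidable," arXiv:2612.44214.

[18] G. Basile and G. Marro, "On the robust controlled invariant," *Systems Control Lett.*, vol. 9, 1987.

[19] J.-M. Coron and L. Praly, "Adding an integrator for the stabilization problem," *Systems Control Lett.*, vol. 17, 1991.

[20] N. E. Barabanov, "Lyapunov indicator of discrete inclusions, I–III," *Automat. Remote Control*, vol. 49, 1988.

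[21] V. Klee, R. Ladner, and R. Manber, "Signsolvability revisited," *Linear Algebra Appl.*, vol. 59, 1984.

[22] B. Brimkov, C. C. Fast, and I. V. Hicks, "Computational approaches for zero forcing and related problems," *European J. Oper. Res.*, vol. 273, 2019.

[23] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[24] F. Blanchini and A. Megretski, "Robust state feedback control of LTV systems: Nonlinear is better than linear," *IEEE Trans. Automat. Contr.*, vol. 44, 1999.

[25] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.
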